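# Level Set Optimal Transport from 1D to 2D and the Gauss Circle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of the variable-support discrete delta function that Cassini and Hamfeldt use to compute optimal transport between unequal dimensions. We show that its error is a weighted lattice point discrepancy. For curved level sets the error is $O(h^{4/3})$ uniformly and $O(h^{3/2}|\log h|)$ in $L^2$, and the exponent $3/2$ is sharp. For one smooth transport problem, finding the order in the maximum norm is equivalent to the Gauss circle problem. We also characterise the consistent discrete delta functions in every dimension and codimension. No product of one-dimensional delta functions is consistent in codimension two or more, but we construct a non-negative replacement that is second-order accurate.

## 1. Introduction

Optimal transport asks for the cheapest way of carrying a density $g$ on $Y\subset\mathbb R^m$ onto a density $f$ on $X\subset\mathbb R^n$:
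$$\inf_{T\#g=f}\int_Y c(T(y),y)\,g(y)\,dy .$$
For $n<m$, McCann and Pass [13] characterised the potential $u$ by a non-local Monge–Ampère type equation. For $n=1$ and $m=2$, Cassini and Hamfeldt [3] wrote its local version in the level set form
$$f(x)=\int_Y \big(u''(x)+c_{xx}(x,y)\big)^+ g(y)\,\delta\big(u'(x)+c_x(x,y)\big)\,dy. \tag{1}$$
They obtained a monotone scheme by replacing $\delta$ with the variable-support hat function of Engquist, Tornberg and Tsai [5] on a grid of spacing $h$.

How accurate is this replacement? In [3] its error is taken to be $O(h^2)$, and this fixes the relative resolution of $X$ and $Y$. In the level set literature the same rule is usually described as first order. We know of no sharp result.

In this article, we show that the error is a weighted difference between the area bounded by the level curve and the count of grid points there. For one transport problem with smooth data, the error at $x$ is
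$$h^2\Delta(x/h^2)+O(h^{2-\varepsilon}),\qquad \Delta(t)=\#\{k\in\mathbb Z^2:|k|^2\le t\}-\pi t. \tag{2}$$
The scheme is therefore not second order in $h$. For this problem, it has every order below $3/2$ in the maximum norm if and only if the conjectured bound in the Gauss circle problem holds. For general curved level sets, we find the sharp exponent in $L^2$ unconditionally.

We then examine the extension to higher dimensions envisaged in [3], whose level set formulation contains a product of $n$ delta functions. We prove that these cannot be discretised one factor at a time with supports of width $O(h)$. We give a different discrete delta function that is second-order accurate for all $n<m$. For $n=1$, it keeps the scheme monotone and achieves the truncation error stated in [3].

## 2. Discretisation of Dirac Delta Functions

Let $G\in C_c^\infty(\mathbb R^m)$, and let $\Phi$ be a smooth $\mathbb R^n$-valued map with $D\Phi$ of rank $n$ near $\operatorname{supp}G$. The quantity to be approximated is
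$$I=\int G\,\delta(\Phi)\,dy=\int_{\{\Phi=0\}}\frac{G}{\sqrt{\det(D\Phi\, D\Phi^T)}}\,dH_{m-n}.$$

**Definition 1 (Consistency).** A *kernel* is a continuous function $K(A,z)$ of an $n\times m$ matrix $A$ of rank $n$ and a vector $z\in\mathbb R^n$, whose support in $z$ is bounded locally uniformly in $A$. It is *consistent* if, for all $G$ and $\Phi$ as above,
$$I^h:=h^{m-n}\sum_{y\in h\mathbb Z^m}G(y)\,K\big(D\Phi(y),\Phi(y)/h\big)\longrightarrow I\quad\text{as }h\to0.$$
We write $E^h=I^h-I$.

For $n=1$, the hat kernels are
$$K(p,z)=\frac1{\rho(p)}\Lambda\Big(\frac z{\rho(p)}\Big),\qquad \Lambda(z)=(1-|z|)^+. \tag{3}$$
Tornberg and Engquist [16] showed that a constant width can produce $O(1)$ errors. The width $\rho(p)=|p|_1=|p_1|+|p_2|$ was derived in [5] by considering straight lines. The scheme of [3] uses $\max\{|p|_1,1\}$, where we read the norm pointwise as in [5]. The two widths agree when $|\nabla_yc_x|_1\geq1$, which can be arranged by rescaling the cost.

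Second-order discrete delta functions were developed by Smereka [14], with a proof by Beale [1], and by Towers [17]. Towers [18] also observed that simple products fail in higher codimension, and proposed a gradient normalisation supported by numerical evidence.

The closest analysis to ours is by Zhong, Ren, Runborg and Tsai [19]. They use Poisson summation to show that a hat of constant width $O(h)$ has error $O(h^{1/2})$ on strongly convex curves. They also point out that discontinuous kernels lead to lattice point counting. The variable width removes the $h^{1/2}$ term. We will find the lattice point discrepancy itself in the error that remains, even though the kernel is continuous.

We need two classical results. Write $e(t)=e^{2\pi it}$, and let $b(t)=t-\lfloor t\rfloor-\frac12$. Its Fourier series is $-\sum_{l\ne0}e(lt)/(2\pi il)$.

**Theorem 2 (van der Corput; see [6, 12]).** *Let $F\in C^2$ satisfy $|F''|\asymp\lambda$ on an interval of length at most $M$, where $M\ge1$. Let $j$ run over the integers in this interval.*

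1. *$\sum e(F(j))=O(M\lambda^{1/2}+\lambda^{-1/2})$.*
2. *$\sum b(F(j))=O(M\lambda^{1/3}+\lambda^{-1/2})$. The number of $F(j)$ in any arc of $\mathbb R/\mathbb Z$ differs from its proportional share by at most the same bound.*
3. *If $|F'|\le V-1$, then $\sum e(F(j))=\sum_{|\nu|\le V}\int e(F(t)-\nu t)\,dt+O_V(1)$.*

By partial summation, bounded weights of bounded variation may be inserted in these sums and integrals.

**Theorem 3 (Circle problem).** *Let $\vartheta=\inf\{s:\Delta(t)=O(t^s)\}$. Then $\Delta(t)\neq O(t^{1/4})$ (Hardy [7]) and $\vartheta\le131/416$ (Huxley [10]). Moreover, $T^{-3/2}\int_0^T\Delta^2$ has a finite positive limit (Cramér [4]).*

The conjecture is that $\vartheta=1/4$.

## 3. Error Formula

In this section and the next, $n=1$, $m=2$, and the kernel is (3) with $\rho(p)=|p|_1$. We write $\phi$ for $\Phi$ and $\Gamma=\{\phi=0\}$. We fix a compact neighbourhood $U$ of $\operatorname{supp}G$ on which $\nabla\phi\neq0$.

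### 3.1. Lattice discrepancy

For $z\in\Gamma$, let $\sigma(z)=(\operatorname{sgn}\partial_1\phi,\operatorname{sgn}\partial_2\phi)$, with $\operatorname{sgn}0=1$. Writing $\partial_\sigma=\sigma\cdot\nabla$, we have $|\nabla\phi|_1=\partial_\sigma\phi$. Define the weight
$$w(z)=G\,\frac{\sigma^TD^2\phi\,\sigma}{|\nabla\phi|_1^2}. \tag{4}$$
Call $z\in\Gamma$ a *crossing* if $z+\alpha h\sigma(z)$ is a grid point for some $\alpha=\alpha(z)\in[0,1)$, and set
$$D^h=h^2\sum_{\text{crossings }z}w(z)\big(\alpha(z)-\tfrac12\big).$$

Each grid point on a diagonal accounts for an area $h^2$ centred at that point. The points in $\{\phi<0\}$ therefore overshoot a crossing by the area $h^2(\alpha-\frac12)$. Thus $D^h$ is the lattice point discrepancy of $\{\phi<0\}$, weighted along the boundary by $w$.

Two kinds of grid points need separate treatment. For a constant $C_0$, let
$$\begin{aligned}Z^h&=\#\{y\in U\cap h\mathbb Z^2:|\phi(y)|\le C_0h^2\},\\ N^h&=\#\{y\in U\cap h\mathbb Z^2:|\phi(y)|\le C_0h,\ \min_i|\partial_i\phi(y)|\le C_0h\}.\end{aligned}$$

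**Theorem 4 (Error formula).** *There are constants $C_0$ and $C$ such that, for small $h$,*
$$|E^h-D^h|\le Ch^2(1+Z^h+N^h).$$
*In particular, $E^h=O(h)$. If the curvature of $\Gamma\cap U$ does not vanish, then $N^h=O(1)$. The constants are uniform over compact smooth families of data.*

### 3.2. Summation along diagonals

Before proving the theorem, we compute the contribution of a single diagonal. Fix $\sigma\in\{\pm1\}^2$, and suppose that $G$ is supported in a small neighbourhood of a point of $\Gamma$ in which $\partial_\sigma\phi>0$.

The grid consists of the points $(r,0)+t\sigma$ with $r,t\in h\mathbb Z$. The diagonal with label $r$ meets $\Gamma$ at
$$z(r)=(r,0)-\tau(r)\sigma, \tag{5}$$
where $\tau$ is smooth and $\tau'=\partial_1\phi/\partial_\sigma\phi$. Let $\alpha$ be the fractional part of $\tau(r)/h$, and put
$$q_\sigma=\frac{hG}{\partial_\sigma\phi}\,\Lambda\Big(\frac{\phi}{h\,\partial_\sigma\phi}\Big),\qquad F(r)=\frac{G}{\partial_\sigma\phi}(z(r)),\qquad \kappa(r)=\frac{\partial^2_\sigma\phi}{\partial_\sigma\phi}(z(r)).$$
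The coordinates $(r,t)$ preserve area, so $I=\int F\,dr$. Also, $F\kappa=w$ wherever $\sigma(z)=\sigma$.

**Lemma 5 (One diagonal).** *The sum of $q_\sigma$ over the grid points of the diagonal $r$ is*
$$hF(r)+h^2F(r)\kappa(r)\big(\alpha-\tfrac12\big)+O(h^3),$$
*unless the diagonal contains a point counted by $Z^h$. In that case the remainder is $O(h^2)$.*

*Proof.* The grid points are $z(r)+sh\sigma$ with $s\in\alpha+\mathbb Z$, and only $|s|\le2$ can contribute. At these points,
$$\frac{\phi}{h\,\partial_\sigma\phi}=s-\tfrac12\kappa hs^2+O(h^2).$$
Suppose that $\operatorname{dist}(\alpha,\mathbb Z)\ge C_1h$, with $C_1$ large. Then only $s=\alpha$ and $s=\alpha-1$ contribute, and the values of $\Lambda$ there are
$$1-\alpha+\tfrac12\kappa h\alpha^2+O(h^2),\qquad \alpha-\tfrac12\kappa h(1-\alpha)^2+O(h^2).$$
Their sum is $1+\kappa h(\alpha-\frac12)+O(h^2)$. The linear term in the expansion of $G/\partial_\sigma\phi$ cancels, because $(1-\alpha)\alpha+\alpha(\alpha-1)=0$. This gives the formula.

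Otherwise, the diagonal has a grid point within $O(h^2)$ of $\Gamma$. Since $\Lambda$ is Lipschitz and $\sum_s\Lambda(s)=1$, the sum is still $hF(r)+O(h^2)$. ∎

*Proof of Theorem 4.* Both $E^h$ and $D^h$ are linear in $G$. Changing the convention for $\operatorname{sgn}0$ changes $D^h$ by $O(h^2N^h)$. By a partition of unity and the symmetries of the grid, we may therefore assume that $G$ is supported near a point of $\Gamma$ at which $\partial_2\phi>0$ and $\partial_1\phi\ge0$.

If $\partial_1\phi>0$ there, then $I^h=\sum q_\sigma$ with $\sigma=(1,1)$. The estimate follows by summing Lemma 5 over $O(1/h)$ diagonals and using $h\sum F(r)=I+O(h^2)$.

Now suppose that $\partial_1\phi=0$ at this point. Locally, $\Gamma$ is a graph over the $y_1$-axis, and $\partial_\sigma\phi>0$ for both $\sigma=(\pm1,1)$. Let $z^i$ be the point of $\Gamma$ on the column $y_1=ih$. Call the column *exceptional* if $|\partial_1\phi(z^i)|\le C_2h$, with $C_2$ large. For large $C_0$, there are at most $N^h$ exceptional columns.

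For each of the two directions, let $\chi_\sigma$ be the piecewise linear function whose value at $ih$ is $1$ if $\sigma(z^i)=\sigma$ and $0$ otherwise. These two functions sum to $1$, and they vary only between exceptional columns.

At the contributing grid points of column $i$, the difference $|\nabla\phi|_1-\partial_{\sigma(z^i)}\phi$ is $O(h)$ if the column is exceptional, and zero otherwise. Hence
$$I^h=\sum_\sigma\sum_{y\in h\mathbb Z^2}\chi_\sigma(y_1)q_\sigma(y)+O(h^2N^h).$$

On each diagonal, we replace $\chi_\sigma(y_1)$ by $\chi_\sigma(z_1(r))$. This affects only $O(N^h)$ diagonals. On each of them, $q_\sigma$ consists, up to $O(h^2)$, of the masses $hF(1-\alpha)$ and $hF\alpha$. These lie in adjacent columns and have barycentre $z(r)$. Since $\chi_\sigma$ is linear between columns, the replacement costs $O(h^2)$ per affected diagonal.

Moreover, $\chi_\sigma(z_1(r))$ is the indicator of $\sigma(z(r))=\sigma$ on all but $O(N^h)$ diagonals. Lemma 5 now gives
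$$I^h=\sum_\sigma h\sum_{r\in h\mathbb Z}P_\sigma(r)+D^h+O\big(h^2(1+Z^h+N^h)\big),\qquad P_\sigma(r)=\chi_\sigma(z_1(r))F(r).$$
We have $\sum_\sigma\int P_\sigma\,dr=\sum_\sigma\int\chi_\sigma G\,\delta(\phi)\,dy=I$. Euler's summation formula gives
$$h\sum_rP_\sigma(r)-\int P_\sigma\,dr=h\int b(r/h)\big[\chi_\sigma(z_1)F'+\chi_\sigma'(z_1)z_1'F\big]\,dr .$$
The first term in brackets has total variation $O(1+N^h)$. Since $b$ has a bounded primitive, it contributes $O(h^2(1+N^h))$.

The second term is supported on $O(N^h)$ intervals $\{ih\le z_1(r)\le(i+1)h\}$ with $i$ exceptional. On such an interval $\tau'=O(h)$, so $z_1'=1+O(h)$. The interval thus has length $h+O(h^2)$, and on it the term equals a constant of size $O(1/h)$, plus $O(1)$. Since $b$ has mean zero, each interval contributes $O(h^2)$. This proves the estimate.

Finally, $Z^h$, $N^h$ and the number of crossings are all $O(1/h)$, so $E^h=O(h)$. If the curvature does not vanish, then $(\phi,\partial_i\phi)$ is a local diffeomorphism at each of its zeros. This gives $N^h=O(1)$. ∎

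## 4. Truncation Error

We now return to equation (1). Let $u$ be a solution, and set
$$\phi^x(y)=u'(x)+c_x(x,y),\qquad G(x,y)=\big(u''(x)+c_{xx}(x,y)\big)^+g(y).$$
Then $E^h(x)=I^h(x)-f(x)$ is the truncation error caused by the grid on $Y$. The finite differences on $X$, with spacing $h_X\le h$, add only $O(h_X/h)$; see [3] or the proof of Corollary 12.

Let $J$ be a compact interval in the interior of $X$. Extend $g$ by zero, and let
$$\Sigma=\{(x,y)\in J\times\operatorname{supp}g:\phi^x(y)=0\}.$$

**Hypothesis 6 (Hypotheses on the data).**

- (H1) The support of $g$ is compact, and $u$, $c$, $g$ are $C^\infty$ near $\Sigma$.
- (H2) $c\in C^2$ and $\nabla_yc_x\ne0$ on $J\times\operatorname{supp}g$.
- (H3) $u''+c_{xx}>0$ on $\Sigma$.
- (H4) The curves $\{\phi^x=0\}$ have non-zero curvature at the points of $\Sigma$.

Condition (H1) keeps the level curves away from jumps of $g$, so the errors below are not boundary effects.

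**Theorem 7 (Order of accuracy).** *Under Hypothesis 6, the following hold.*

- *(a) $\|E^h\|_{L^\infty(J)}=O(h^{4/3})$.*
- *(b) $\|E^h\|_{L^2(J)}=O(h^{3/2}|\log h|)$.*
- *(c) $\int_{J'}E^h\,dx=O(h^2)$, uniformly over intervals $J'\subset J$.*
- *(d) If the weight (4) does not change sign on $\Sigma$ and is not identically zero, then*
$$\limsup_{h\to0}h^{-3/2}\|E^h\|_{L^1(J)}>0 .$$

The condition in (d) holds, for instance, if $f>0$ and $D_y^2c_x$ is everywhere positive definite, or everywhere negative definite. Parts (b) and (d) are analogues, for moving curves, of classical mean square estimates and lower bounds for dilated convex bodies [9, 11, 12].

Before proving the theorem, we put $D^h$ into a standard form. We take a non-negative partition of unity near $\Sigma$ and use the coordinates (5). Theorem 4 then gives
$$E^h(x)=h^2\sum W(x)+O\big(h^2(1+Z^h(x))\big),\qquad W(x)=\sum_{r\in h\mathbb Z}a(r,x)\,b\big(\tau(r,x)/h\big), \tag{6}$$
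where the first sum has a fixed finite number of terms.

In each term, $\tau$ is smooth on a rectangle. We have $|\tau_{rr}|\asymp1$ by (H4), and $\tau_x=\partial_x\phi^x/\partial_\sigma\phi^x$ is bounded below by a positive constant by (H3). The amplitude $a$ is a piece of $w$. It is a smooth compactly supported function, possibly multiplied by the indicator of one side of a smooth curve $r=r_*(x)$ along which $\sigma$ changes.

The quantity $Z^h(x)$ is bounded by the number of $r\in h\mathbb Z$, over all the rectangles, for which $\tau(r,x)/h$ is within $Ch$ of an integer. For each $r$, this happens on a set of $x$ of measure $O(h)$. Hence
$$\int_JZ^h\,dx=O(1). \tag{7}$$

*Proof of Theorem 7.* **(a)** Apply Theorem 2(2) to $F(j)=\tau(jh,x)/h$, with $\lambda=h$ and $M=O(1/h)$. This shows that $W$ and $Z^h$ are both $O(h^{-2/3})$.

**(b)** The last bound and (7) give $\|Z^h\|_{L^2}=O(h^{-1/3})$. It therefore suffices to prove that, uniformly in $x_0$,
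$$\|W(x_0+h\xi)\|_{L^2(0<\xi<1)}=O(h^{-1/2}|\log h|).$$
Replacing $a(r,x_0+h\xi)$ by $a(r,x_0)$ changes $W$ by $O(1)$. Let
$$v(r,\xi)=\frac{\tau(r,x_0+h\xi)-\tau(r,x_0)}h.$$
Its derivatives are bounded uniformly in $h$, and $v_\xi\asymp1$. So for every $1$-periodic function $P$,
$$\|P(v(r,\cdot))\|_{L^2(0,1)}\le C\|P\|_{L^2(0,1)}. \tag{8}$$

Expand $b$ in its Fourier series. By (8), the modes $|l|>1/h$ contribute $O(h^{1/2})$ for each $r$, and $O(h^{-1/2})$ in total. Negative modes are conjugate to positive ones. We split the remaining positive modes into $O(|\log h|)$ blocks, each contained in a range $L\le l<2L$ with $L\le1/h$.

For one block, divide the range of $r$ into $O(L)$ intervals $R$ of length at most $1/L$, and choose $r_0\in R$. Up to a constant factor, the contribution of $R$ is $\sum_ll^{-1}c_l(\xi)\,e(lv(r_0,\xi))$, where
$$c_l(\xi)=\sum_{r\in R\cap h\mathbb Z}\Big[a(r,x_0)\,e\big(lv(r,\xi)-lv(r_0,\xi)\big)\Big]\,e\big(l\tau(r,x_0)/h\big).$$
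The bracket and its $\xi$-derivative are uniformly bounded, and have uniformly bounded variation on $R$. Theorem 2(1), with $\lambda=Lh$ and $M=1/(Lh)$, gives
$$|c_l|+|c_l'|\le C(Lh)^{-1/2}.$$
Write $c_l(\xi)=c_l(0)+\int_0^\xi c_l'$. By Minkowski's inequality, (8) and Parseval's identity, the contribution of $R$ has norm at most
$$C\big(L\cdot L^{-2}(Lh)^{-1}\big)^{1/2}=CL^{-1}h^{-1/2}.$$
Summing over the intervals and the blocks proves (b).

**(c)** Replace the indicator in $a$ by a linear ramp of width $h$ in $r-r_*(x)$. This changes $W$ by $O(1)$, and the new amplitude $\tilde a$ satisfies
$$\sum_{r\in h\mathbb Z}\Big(\sup_x|\tilde a|+\int|\partial_x\tilde a|\,dx\Big)=O(1/h). \tag{9}$$
Since $b$ has a bounded primitive and $\tau_x\asymp1$, an integration by parts in $x$ gains a factor $h$. Thus $\int_{J'}W\,dx=O(1)$, and (6) and (7) give the result.

**(d)** Suppose that $w\ge0$, so that every $a\ge0$ for $x\in J$. The other sign is identical. Since $\tau_{rr}\ne0$, one of the terms $W$ has a point $(r_0,x_0)$, with $x_0$ interior to $J$, near which $a>0$ and at which $\tau_r=\nu_0/l_0$ for integers $\nu_0$ and $l_0\ge1$.

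Let $r(x)$ solve $\tau_r(r(x),x)=\nu_0/l_0$ near $x_0$. Put $H(x)=l_0\tau(r(x),x)-\nu_0r(x)$, so that $H'=l_0\tau_x>0$. Choose a smooth $\eta\ge0$ supported near $x_0$ with $\eta(x_0)>0$, and set
$$\mathcal M(h)=-2\pi i\,h^{-3/2}\int\eta(x)E^h(x)\,e(-H(x)/h)\,dx .$$
It is enough to show that $\mathcal M(h)$ does not tend to zero.

Insert (6), replace $a$ by $\tilde a$, and expand $b$. There is a fixed $L_0$ such that $|l\tau_x-H'|\ge|l|/C$ whenever $l<0$ or $l>L_0$. By (9) and an integration by parts, each such mode contributes $O(h^{1/2}l^{-2})$. Restoring $a$ in the other modes and using (7), we obtain
$$\mathcal M(h)=\int\eta\,e(-H/h)\sum_W\sum_{l=1}^{L_0}\frac1l\Big[h^{1/2}\sum_{r}a\,e(l\tau/h)\Big]dx+O(h^{1/2}).$$

The bracket is uniformly bounded by Theorem 2(1). For each fixed $x$, Theorem 2(3) and stationary phase show that it equals
$$\sum_\nu\frac{a}{|l\tau_{rr}|^{1/2}}\;e\Big(\frac{l\tau-\nu r}h\pm\frac18\Big)+o(1).$$
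Here the $\nu$th term is evaluated where $l\tau_r=\nu$, the sign is that of $\tau_{rr}$, and $a$ takes its mean value at a jump. Dominated convergence gives
$$\mathcal M(h)=\sum_j e(\pm\tfrac18)\int\eta\,A_j\,e\big((H_j-H)/h\big)\,dx+o(1).$$
This sum is finite, and the bounded functions $A_j\ge0$ and $H_j$ do not depend on $h$. For one index, $H_j=H$ and $A_j>0$ near $x_0$.

Now average over $h=1,\frac12,\dots,\frac1M$ and let $M\to\infty$. The real part of the average tends to
$$\frac1{\sqrt2}\sum_j\int_{\{H_j-H\in\mathbb Z\}}\eta\,A_j\,dx>0 .$$
Hence $\mathcal M(h)$ does not tend to zero. ∎

## 5. Higher Dimensions

We now allow any $n<m$, and write $\widehat K(A,t)=\int K(A,z)\,e(-t\cdot z)\,dz$.

### 5.1. Consistency

The following criterion is a level set analogue of the Strang–Fix conditions [15].

**Theorem 8 (Consistency).** *A kernel is consistent if and only if, for every $A$,*
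$$\widehat K(A,0)=1,\qquad \widehat K(A,t)=0\ \text{ whenever }A^Tt\in\mathbb Z^m\setminus\{0\}. \tag{10}$$

*Proof.* Suppose that $K$ is consistent. Take $\int G=1$ and $\Phi(y)=Ay-p$. As functions of $p\in\mathbb R^n$, the sums $I^h(p)$ are uniformly bounded and have uniformly bounded support. They therefore converge to $I(p)$ in $L^1$. If $A^Tt\in\mathbb Z^m$, then
$$\int I^h(p)\,e(t\cdot p/h)\,dp=\widehat K(A,t)\,h^m\sum_yG(y)\longrightarrow\widehat K(A,t).$$
The left side tends to $\int I(p)\,dp=1$ if $t=0$. Otherwise it tends to $0$, by the Riemann–Lebesgue lemma.

Conversely, assume (10). By a partition of unity, we may use coordinates $y=\gamma(s,z)$ near $\operatorname{supp}G$ in which $\Phi(\gamma(s,z))=z$. Let $F(y,z)=G(y)K(D\Phi(y),z)$. Only $O(h^{n-m})$ grid points contribute, so a uniformly small change in $F$, with support in a fixed compact set, produces a uniformly small change in $I^h$.

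Mollification in $z$ preserves (10), so we may assume that $F$ is smooth in $z$. Let $F_h$ be its mollification in $y$ at scale $h$. Poisson summation gives
$$I^h+o(1)=\sum_{k\in\mathbb Z^m}h^{-n}\int F_h(y,\Phi(y)/h)\,e(-k\cdot y/h)\,dy .$$
The function $F_h(y,\Phi(y)/h)$ has $j$th derivatives of size $O(h^{-j})$ and support of measure $O(h^n)$. The terms are therefore $O((1+|k|)^{-m-1})$ uniformly in $h$, and we may take limits termwise.

Substituting $y=\gamma(s,hz)$ shows that the $k$th term is
$$\int G\,\widehat K\big(D\Phi,\,D_z\gamma^Tk\big)\,|\det D\gamma|\;e(-k\cdot\gamma/h)\,ds+o(1),$$
with everything evaluated at $(s,0)$. For $k=0$, the integral is $I$.

Let $k\ne0$. At a critical point of $s\mapsto k\cdot\gamma(s,0)$, the vector $k$ is normal to the level set, so $k=D\Phi^Tt$ for some $t$. Since $D\Phi\,D_z\gamma$ is the identity, $t=D_z\gamma^Tk$, and the amplitude vanishes by (10). On the open set of non-critical points, the phase pushes Lebesgue measure forward to an absolutely continuous measure. The integral therefore tends to zero by the Riemann–Lebesgue lemma. ∎

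**Corollary 9 (Admissible widths).** *Let $\rho$ be positive and continuous on $\mathbb R^m\setminus\{0\}$. The hat kernel (3) is consistent if and only if $\rho$ is positively homogeneous of degree one and takes integer values on $\mathbb Z^m\setminus\{0\}$.*

*Proof.* The zeros of $\widehat\Lambda$ are the non-zero integers. So (10) says that $t\rho(k/t)\in\mathbb Z$ for all $t>0$ and $k\in\mathbb Z^m\setminus\{0\}$. A continuous integer-valued function of $t$ is constant. This gives homogeneity on rational rays, and hence on all rays. The converse is immediate. ∎

Thus $|p|_1$ and $|p|_\infty$ are consistent in every dimension. The width $\max\{|p|_1,1\}$ is not, so the rescaling of the cost mentioned in Section 2 is needed in general.

### 5.2. Products of delta functions

For $n=2$, the formulation in [3] involves $\delta(\phi_1^x)\,\delta(\phi_2^x)$. One might hope to discretise it by giving each factor a suitable variable width. This is impossible, even if the whole profile of each factor may depend on all of the gradients.

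**Theorem 10 (No product rule).** *If $2\le n<m$, no kernel of the form $K(A,z)=\prod_{i=1}^nK_i(A,z_i)$ is consistent.*

*Proof.* Choose an orthogonal $n\times n$ matrix $Q$ such that the entries of each row are linearly independent over $\mathbb Q$. Almost every orthogonal matrix has this property. For $A=(Q\ \ 0)$, condition (10) requires
$$\prod_i\widehat K_i\big(A,(Qk)_i\big)=0\qquad\text{for all }k\in\mathbb Z^n\setminus\{0\}.$$
Each $\widehat K_i(A,\cdot)$ is entire, of exponential type, and non-zero at the origin. By Jensen's formula, it has $O(R)$ zeros in $[-R,R]$. Each map $k\mapsto(Qk)_i$ is injective on $\mathbb Z^n$. The product therefore vanishes at only $O(R)$ of the points with $|k|\le R$, whereas the number of these points has order $R^n$. ∎

### 5.3. A second-order discretisation

The sawtooth term in Lemma 5 arises because translates of $\Lambda$ do not reproduce quadratics. We therefore use the quadratic B-spline $B=\Lambda*\mathbf 1_{[-1/2,1/2]}$, and set $B_n(z)=\prod_iB(z_i)$.

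For a set $S$ of $n$ column indices, let $A_S$ be the corresponding square submatrix of $A$. Choose a smooth non-negative partition of unity $\{\omega_S\}$ on the matrices of rank $n$, subordinate to the sets $\{\det A_S\ne0\}$. Define
$$K_*(A,z)=\sum_S\frac{\omega_S(A)}{|\det A_S|}\,B_n(A_S^{-1}z).$$
A partition of unity in the normal direction was used for surface quadrature by Beale, Ying and Wilson [2]. Multiplication by $A_S^{-1}$ is a form of the gradient normalisation of Towers [18].

**Theorem 11 (Second-order accuracy).** *For all $n<m$, the non-negative kernel $K_*$ satisfies $E^h=O(h^2)$. No curvature assumption is needed.*

*Proof.* We treat one set $S$ at a time, replacing $G$ by $\tilde G=G\,\omega_S(D\Phi)$. Write $y=(y',y_S)$. After localising, the level set is a graph $y_S=\gamma(y')$. With $F=\tilde G/|\det(D\Phi)_S|$, we have
$$\int\tilde G\,\delta(\Phi)\,dy=\int F(y',\gamma(y'))\,dy'.$$

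Fix $y'\in h\mathbb Z^{m-n}$ and write $y_S=\gamma(y')+hs$. Then $s$ runs over a translate of $\mathbb Z^n$, and only bounded $s$ contribute. Taylor expansion gives
$$h^{-1}(D\Phi)_S^{-1}\Phi=s-h\,q(s)+O(h^2),$$
where the components of $q$ are quadratic forms. Since $B_n\in C^{1,1}$, the summand equals
$$F\,B_n(s)+h\big[(\nabla_{y_S}F\cdot s)B_n(s)-F\,q(s)\cdot\nabla B_n(s)\big]+O(h^2),$$
with $F$ and its gradient evaluated at $(y',\gamma(y'))$.

The transform $\widehat B_n$ vanishes to third order on $\mathbb Z^n\setminus\{0\}$. By Poisson summation, $\sum_sP(s)B_n(s)=\int PB_n$ for every translate and every polynomial $P$ of degree at most two. In particular, $\sum B_n=1$ and $\sum sB_n=0$. Differentiating the identity for $P=q_i$ with respect to the translation gives
$$\sum_s q\cdot\nabla B_n=-\sum_s(\operatorname{div}q)B_n=0.$$
The sum over $s$ is therefore $F(y',\gamma(y'))+O(h^2)$. The remaining sum over $y'$ is the trapezoidal rule for a smooth compactly supported function. ∎

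For $n=1$, this kernel can be combined with the upwinding of [3]. Let $\mathcal D^\pm$ be the one-sided differences on $X$, and let $\mathcal D_{xx}$ be the centred second difference. With derivatives of $c$ evaluated at $(x_i,y)$, put
$$d_i(y)=\max\{\mathcal D^-u_i+c_x,\ -\mathcal D^+u_i-c_x,\ 0\}.$$

**Corollary 12 (Monotone scheme).** *For any $m\geq2$, the scheme*
$$f(x_i)-h^{m-1}\sum_{y\in h\mathbb Z^m}g(y)\,(\mathcal D_{xx}u_i+c_{xx})^+\,K_*\big(\nabla_yc_x,\ d_i(y)/h\big)$$
*is non-decreasing in $u_i-u_{i\pm1}$. Under (H1)–(H3) and $h_X\le h$, its truncation error on $J$ is $O(h^2+h_X/h)$.*

*Proof.* The function $K_*(p,\cdot)$ is even, non-negative, and non-increasing on $[0,\infty)$. The two factors that involve $u$ are thus non-negative and non-increasing in $u_i-u_{i\pm1}$, which gives monotonicity.

At the exact solution, $d_i=|\phi^{x_i}|+O(h_X)$ and $\mathcal D_{xx}u_i=u''(x_i)+O(h_X^2)$. The kernel is Lipschitz in $z$, and $O(h^{1-m})$ grid points contribute. The sum, with its prefactor, is therefore $I^h(x_i)+O(h_X/h)$. Theorem 11 completes the proof. ∎

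## 6. Examples

We return to the hat kernel in the plane. If $c_x$ is affine in $y$, as in the first two experiments of [3], then $w=0$ and the discrepancy term is absent. We give two problems in which it dominates.

In both, the cost is non-negative and vanishes on the graph of a map that pushes $g$ forward to $f$. That map is optimal, and its potential is $u=0$. Differences of $u$ are then exact, so the interior residual of the fully discrete scheme of [3] is exactly $-E^h(x_i)$, for every $h_X$. We take $X=[1,4]$ and a compact interval $J\subset(1,4)$. Since $\Lambda$ is even, we may change the sign of $\phi^x$.

### 6.1. Straight level curves

Let $s=y_1+y_2$ and $c=\frac12(x-s^2)^2$. Let $g\geq0$ be a smooth compactly supported function, restricted to the strip $1\le s\le2$. Let $f$ be its image under $y\mapsto s^2$, and assume that $f>0$.

With $\phi=s^2-x$, we find
$$w=\frac g{2x},\qquad \tau(r)=\frac{r-\sqrt x}2,\qquad \int w\,dr=\frac{2f(x)}{\sqrt x}.$$
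Here $N^h=0$. Also $Z^h=0$, unless $\sqrt x/h$ is within $O(h)$ of an integer. Outside that set, Theorem 4 and the identity $b(t)+b(t+\frac12)=b(2t)$ give
$$E^h(x)=h\,\frac{f(x)}{\sqrt x}\,b\big(-\sqrt x/h\big)+O(h^2).$$
Without (H4), the truncation error can therefore be exactly first order in every $L^p(J)$.

### 6.2. Annular target

Let $Y=\{1\le|y|\le2\}$, with polar angle $\theta$. We choose smooth data for which the weight (4) is identically one.

Let $\zeta(\theta)\in[0,1]$ be smooth, even and $\pi/2$-periodic, equal to $1$ near $0$ and to $0$ near $\pi/4$. For $0\le\theta\le\pi/2$, put
$$t=\tan\big(\tfrac\pi4-\theta\big),\qquad \mu(\theta)=1+t^2+\zeta(\theta)(1-t^2),\qquad \beta(\theta)=\int_0^\theta\zeta(\theta')\tan2\theta'\,d\theta'.$$
Extend $\mu$ and $\beta$ with period $\pi/2$. Then $1\le\mu\le2$, and $\mu$ is smooth because it equals $2$ near the axes. The function $\beta\geq0$ is smooth because $\zeta\tan2\theta$ is smooth, odd and periodic. Our data are
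$$c(x,y)=\tfrac12e^{\beta(\theta)}\big(x-|y|^2\big)^2,\qquad g(y)=\frac{2|y|^2}{\mu(\theta)},\qquad f(x)=x\int_0^{2\pi}\frac{d\theta}{\mu(\theta)}. \tag{11}$$
The optimal map is $T(y)=|y|^2$. The densities are smooth and positive, and $|\nabla_yc_x|\ge2$. The hypotheses of [3] and Hypothesis 6 are therefore satisfied.

**Theorem 13 (Equivalence with the circle problem).** *For the data (11) and every $\varepsilon>0$, the error $E^h(x)$ is given by (2), uniformly for $x\in J$. Consequently,*
$$\sup\{p:\|E^h\|_{L^\infty(J)}=O(h^p)\}=2-2\vartheta\in\big[\tfrac{285}{208},\tfrac32\big].$$
*For each $x\in J$, the quantity $h^{-3/2}|E^h(x)|$ is unbounded as $h\to0$. On the other hand, $h^{-3/2}\|E^h\|_{L^2(J)}$ has a finite positive limit.*

*Proof.* Take $\phi=e^\beta(|y|^2-x)$ and $G=e^\beta g$. By symmetry, it suffices to compute $w$ in the first quadrant. There $\sigma=(1,1)$, and with $s=y_1+y_2$ we have
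$$t=\frac{y_1-y_2}s,\qquad \partial_\sigma\theta=\frac{st}{|y|^2},\qquad s^2(1+t^2)=2|y|^2,\qquad 2t\beta'=\zeta(1-t^2).$$
On the circle $|y|^2=x$, it follows that $\partial_\sigma\phi=2se^\beta$ and
$$\partial_\sigma^2\phi=e^\beta\Big(4+\frac{4s^2t\beta'}{|y|^2}\Big)=\frac{2e^\beta s^2\mu}{|y|^2}.$$
Hence $w=g\mu/(2|y|^2)=1$.

Next we identify $D^h$. Rescale to the grid $\mathbb Z^2$, and let $R=\sqrt x/h$. For an integer $r$ with $|r|<R$, the diagonal $y_1-y_2=r$ enters the first quadrant at a lattice point on an axis. It leaves the disc of radius $R$ at the parameter value
$$\ell(r)=\tfrac12\big(\sqrt{2R^2-r^2}-|r|\big).$$
Count its lattice points in the quadrant and the open disc, giving the point on the axis weight $\frac12$. The result is $\lceil\ell\rceil-\frac12=\ell+\alpha-\frac12$.

The function $\ell$, extended by zero, is continuous, and its derivative has total variation independent of $R$. Thus $\sum_r\ell(r)=\pi R^2/4+O(1)$. Adding the four quadrants gives
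$$h^{-2}D^h=\#\{k\in\mathbb Z^2:|k|<R\}-\pi R^2+O(1).$$

Finally, $N^h=O(1)$ and $Z^h\le\#\{k:\big||k|^2-R^2\big|\le C\}$. An integer $j\geq1$ has $O(j^{\varepsilon/2})$ representations as a sum of two squares [8]. So $Z^h$ and the number of lattice points on the circle are both $O(h^{-\varepsilon})$. Theorem 4 now gives (2), and the remaining statements follow from Theorem 3. ∎

## 7. Conclusions

We have shown that the variable-support hat function in the scheme of [3] counts lattice points. For smooth data its error is always $O(h)$, and straight level curves can attain this bound. For curved level sets, the sharp exponent in $L^2$ is $3/2$. Already for the problem (11), finding the sharp exponent in the maximum norm means solving the Gauss circle problem.

These arithmetic errors can be avoided. The kernel $K_*$ uses only the level set function and its first derivatives, on a band of width $O(h)$. It is second-order accurate in every codimension, including those in which no product rule is consistent.

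Our results concern truncation error, and do not establish convergence of the discrete solutions. Theorem 7(c) shows that the discrepancy cancels on integration in $x$, so computed potentials may be more accurate than the residual suggests. Other open questions are whether the logarithm in Theorem 7(b) is ever needed, and what replaces Theorem 4 when the level curves cross a jump of $g$.
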